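# Exact Simulation of Graph Algorithms with Inexact Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Looped transformers with attention heads that interact with a graph can simulate classical graph algorithms. The known constructions become ill-conditioned as graphs grow and comparisons become finer, and it has been argued that this is unavoidable. We study how large a ball of correct parameters can be. For Breadth-First Search, Depth-First Search and Kosaraju's algorithm, we construct one fixed ball in which every network is correct on all graphs. Our main result is that the same holds for Dijkstra's algorithm with real edge weights. Every network in one fixed ball finds the exact shortest-path tree, however small the gap ε between path lengths, in a number of loops polynomial in the graph size and log(1/ε). The network achieves this by measuring the effect of its own parameter errors. Finally, if distances must be reported in absolute units and weights have b bits, we prove that the optimal relative radius is Θ(2⁻ᵇ).

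## 1 Introduction

Neural networks are increasingly asked to execute algorithms, and graph algorithms are a standard test of whether a model stays correct on large inputs (Veličković et al., 2022). Back de Luca and Fountoulakis (2024) constructed looped transformers of constant width that simulate Breadth-First Search (BFS), Depth-First Search (DFS), Kosaraju's algorithm and Dijkstra's algorithm. Three constants are built into their parameters: an angle $\hat\delta$ that limits the number of nodes, a bound $\Omega$ on stored values, and a tolerance $\varepsilon$ for comparisons. They observe severe ill-conditioning, and they argue that it is a general phenomenon: covering more graphs should confine the correct parameters to an ever narrower region.

In this work, we ask how narrow that region has to be, and we measure it by the radius of a ball that it contains. There are good reasons to expect the radius to vanish. A perturbed network makes an error in every loop, and the architecture has no rounding or normalization to remove it. Moreover, Dijkstra's algorithm must compare real numbers that differ by far less than this error. We show that the radius can nevertheless be constant.

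**Our contributions:**

1. One ball of parameters simulates Dijkstra's algorithm on all graphs with real weights. Neither its center nor its radius depends on the number of nodes, the diameter or the comparison tolerance (Theorem 6.3).
2. One ball simulates BFS, DFS and Kosaraju's algorithm with $n+O(1)$ rows and $O(n^2)$ loops, matching the orders of the original constructions. This holds even if the parameters are perturbed anew in every loop, and it holds for softmax (Theorem 6.2).
3. For distances in absolute units, we prove matching upper and lower bounds on the radius (Theorem 6.4).

## 2 Related work

**Empirical:** Recurrent processors show partial scale generalization on graph algorithms (Veličković et al., 2022; Ibarz et al., 2022). Exact solutions appear to be fragile. Chiang and Cholak (2022) report this for a hand-built parity transformer. Back de Luca and Fountoulakis (2024) could not recover their conditional-selection layer by training, even from a perturbation of size $10^{-7}$.

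**Theoretical:** Three lines of work are relevant. The first gives simulations at specified parameter values (Pérez et al., 2021; Giannou et al., 2023). Recent low-precision simulations work with discrete inputs and return to a discrete state after each step, by emitting a token or by rounding (Li and Wang, 2025; Brösamle and Eckstein, 2026; Musat, 2026). Closest to our question, Wei et al. (2022) insert correction layers to obtain a margin in parameter space. Their method needs hidden values from a finite set, and their network grows with the time bound. It does not cover real edge weights.

The second line proves fragility. Hahn and Rofin (2024) show that transformers of fixed depth computing sensitive functions lie in increasingly sharp minima, and Köver et al. (2026) develop this picture further. Those results concern networks without loops. Labovich (2026) studies a different property of looped models, the stability of their fixed points.

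The third line concerns analog-to-digital conversion. We borrow the β-encoder, which tolerates an imprecise comparator (Daubechies et al., 2006). We also borrow the idea of recovering its unknown base from the digits of related inputs (Daubechies and Yılmaz, 2006). In our setting, the memory and the digital controller are also built from perturbed components, and every coordinate leaks into every other. Finally, our idle heads attend to a row of negligible value, a behavior observed in trained models by Bondarenko et al. (2023).

## 3 Preliminaries

A directed graph on $n$ nodes is a matrix $A\in[0,1]^{n\times n}$ with zero diagonal. A positive entry $A_{uv}$ is the weight of the edge $u\to v$. The graph is *$\varepsilon$-separated* if every edge has weight at least $\varepsilon$, and the lengths of any two simple paths from the start node are equal or differ by at least $\varepsilon$. Every graph is $\varepsilon$-separated for some $\varepsilon\in(0,1]$.

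An *encoder* builds an input matrix $X\in\mathbb R^{K\times d}$ from the task, $n$, the start node and an accuracy parameter. A *decoder* reads an answer from $X$. Neither sees $A$ or the parameters of the network.

**Definition 3.1 (Simulation with a radius).** A network with parameters $\theta^*$ *simulates an algorithm with radius $\rho$* if, for one encoder and one decoder, every network with $\|\theta-\theta^*\|_\infty\le\rho$ halts with the algorithm's output. It *tolerates drift* if this remains true when each loop uses an arbitrary new $\theta$ from the ball.

All parameters are perturbed, including those equal to zero. We say that *$p$ bits suffice* if the guarantee survives rounding $X$ to $p$-bit fixed-point numbers at the input and after every sublayer. Our results permit such rounding and do not rely on it.

## 4 The Architecture

We use the architecture of Back de Luca and Fountoulakis (2024) unchanged. Let $\tilde A$ be $A$ padded with zeros to size $K\times K$. Each layer applies

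$$X\mapsto X+\sum_h M_h\,\mathrm{hardmax}\big(XW_Q^h(W_K^h)^\top X^\top\big)\,XW_V^h ,$$

where $M_h=I$ for a standard head and $M_h\in\{\tilde A,\tilde A^\top\}$ for a graph head. Hardmax acts on each row and averages ties. The layer then adds to each row the output of a ReLU multilayer perceptron (MLP) with $d\times d$ matrices and no biases. A fixed sequence of layers is repeated until a flag in the first row exceeds $1/2$. We use two standard heads and one graph head of each kind.

### 4.1 Discussion on addressing

The original constructions use heads in which every node attends to itself. This primitive is fragile under any positional encoding.

**Proposition 4.1.** *Suppose that $n\ge2$ rows of $X$ each attend only to themselves, and that this persists under every change of $W_Q$ of spectral norm at most $\rho\|W_Q\|_2$. Then $n\le(1+2/\rho)^d$.*

*Proof.* Let $x_1,\dots,x_n$ be these rows scaled to unit length. If $\|x_i-x_j\|_2\le\rho$ for some $i\ne j$, replace $W_Q$ by $(I+x_i^\top(x_j-x_i))W_Q$. Row $i$ then attends to row $j$, a contradiction. So the $x_i$ are more than $\rho$ apart, and comparing volumes gives the bound. ∎

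We therefore avoid addresses altogether, and move each stored item to a fixed place when it is needed.

## 5 Simulation Details

We first describe an intermediate machine and its encoding. We then explain two operations that all our simulations use.

### 5.1 Card machines

A *card machine* has finitely many states and labels, $k$ stacks of cards, a table on which cards are laid permanently, and a *meter* that holds a real number $z$, initially $1/5$. There is one *node card* for each node, and any number of *blank cards*. Every card carries a label and a real *note*.

In each step the meter shows a digit $\tau\in\{-1,0,1\}$. The *view* consists of the state, the labels of the $k$ top cards, and $\tau$. The view determines the next state and all choices in the following four actions.

1. **Load or advance.** Either set $z\leftarrow w+\frac15$, where $w$ is the sum of the notes of the top cards, or set $z\leftarrow\frac32z-\tau$.
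2. **Tare.** In every stack, subtract the top card's note from all notes.
3. **Move.** Relabel the top card of one stack and put it on another stack or on the table.
4. **Query (optional).** Let $u$ be the top card of stack 1. Add $A_{uv}$ to the note of every node card $v$, or instead add $A_{vu}$. If $u$ is blank, nothing is added.

The meter has *inaccuracy $\xi$* if each update of $z$ errs by at most $\xi$, and $\tau=\operatorname{sign}z$ whenever $|z|>\xi$. A run is *legal* if:

- no stack becomes empty, and only blank cards reach the table;
- notes stay in $[-2,2]$, and every load has $|w|\le1$;
- every node card is moved between any two queries.

For $\xi\le1/16$, induction gives $|z|\le3/2$ throughout a legal run.

Two stacks of blank cards form a Turing machine tape, and a stack dealt onto the table forms an output tape. So a card machine can perform ordinary digital computations. To *pour* a stack is to move all cards above its bottom card, one at a time, onto an auxiliary stack.

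### 5.2 Input matrix

Sans-serif letters name columns and also the corresponding unit row vectors. We write $x[\mathsf a]$ for an entry of the row $x$. The encoder chooses a small number $\gamma>0$.

| Row | Value between loops |
|---|---|
| control (first row), in state $q$ | $\mathsf u+\mathsf q_q$ |
| meter | $\mathsf e+z\,\mathsf z$ |
| card in stack $s$ at depth $j\ge1$, with label $a$ and note $w$ | $\mathsf m_s+j\,\mathsf h_s+\mathsf l_a+w\,\mathsf w$ |
| reference rows $r_1,r_2$ | $\mathsf r_1,\ \mathsf r_2$ |
| ground rows $g_1,g_2$ | $\gamma\,\mathsf g,\ 2\gamma\,\mathsf g$ |

Cards on the table have $s=0$ and $j=1$. Each card keeps its row forever, and the node cards occupy the rows aligned with $A$. The halting flag is the column of the halting state. The control has scratch columns $\mathsf l_{s,a},\mathsf w',\mathsf d'$ and one column $\mathsf v_\omega$ for each view $\omega$. The meter has scratch columns $\mathsf d,\mathsf f,\mathsf y$.

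### 5.3 Shift a stack

To shift a stack, all its cards attend to the top card and to the control. They subtract the former, and they add the intended new value of the top card, which the control supplies. With perturbed parameters, the added vector is wrong by $O(\rho)$. However, *it is the same vector for every card*. Differences between cards are thus preserved by the residual connection, while the top card's old error is erased. A card at depth $j$ has error $O(j\rho)$ however long it stays buried.

### 5.4 Read a row of $A$

Suppose that the meter is loaded with $w$ and then advanced, showing digits $\tau_0,\tau_1,\dots$. Unrolling the updates gives

$$\Big|w+\tfrac15-\sum_{i<m}\tau_i(2/3)^{i+1}\Big|\le3\xi+\tfrac32(2/3)^m. \tag{1}$$

If $w$ is a multiple of $2^{-b}$ and $\xi\le2^{-b}/16$, then $m=2b+6$ digits determine $w$.

Now let the entries of $A$ be multiples of $2^{-b}$. Start with all notes zero, with $u$ on top of stack 1, and with a blank card on top of every other stack. Query, and then pour each stack that contains node cards, one stack at a time.

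When a card is exposed, its note equals its entry of $A$ minus the entry of the card just removed, where blank cards have entry zero. All other top notes are zero. Load this difference in the next step, and collect its digits while moving only blank cards. Running sums give the entries $A_{uv}$. Finally, pour the cards back. Every node card has been moved, and all notes are zero again. Columns of $A$ are read in the same way.

## 6 Theoretical analysis

We state each result with an overview of its proof. Complete proofs are in Appendix A.

### 6.1 Simulation of card machines

**Lemma 6.1.** *For every card machine with $k$ stacks, there are constants $C,\rho_0>0$ and a network $\theta^*$ with $2k+9$ layers, 4 heads and constant width with the following property.*

*Let $0<\rho\le\rho_0$. Take an initial configuration encoded in $K$ rows, from which every run with inaccuracy $C\rho$ is legal and halts within $T$ steps. Let $\gamma\le\rho/(KT)$. Suppose that each loop uses parameters within $\rho$ of $\theta^*$, and that every entry of $X$ is disturbed by at most $\gamma^2$ at the input and after each sublayer.*

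*Then the network follows one of these runs, one step per loop. After every loop, one fixed decoder recovers the state, the order of each stack and all labels.*

*Proof Overview:* Each row makes its attention and ReLU decisions with a margin proportional to its norm. It is therefore enough to keep relative errors small, which the shift of Section 5.3 does. The reference and ground pairs restore themselves from their own differences.

### 6.2 Results on simulation of graph algorithms

**Theorem 6.2.** *There are a looped transformer and a constant $\rho>0$ such that it simulates BFS, DFS and Kosaraju's algorithm on all unweighted graphs with radius $\rho$, and tolerates drift. It uses $n+O(1)$ rows and $O(n^2)$ loops, and $O(\log n)$ bits suffice. After the input is scaled by a polynomial in $n$, the same holds with softmax in place of hardmax.*

*Proof Overview:* The node cards themselves form the queue or stack of the algorithm. Each iteration reads one row or column of $A$ in $O(n)$ steps.

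The next theorem is our main result.

**Theorem 6.3.** *There are a looped transformer and a constant $\rho>0$ such that, for all $n$ and $\varepsilon$, it simulates Dijkstra's algorithm with radius $\rho$ on all $\varepsilon$-separated graphs with $n$ nodes. It outputs the exact visiting order and predecessors. It also outputs the distances, in units of the largest edge weight, to within $\varepsilon$. The numbers of rows and loops are polynomial in $n$ and $\log(1/\varepsilon)$, and $O(\log(2n/\varepsilon))$ bits suffice.*

*Proof Overview:* Equation (1) reads a weight only to within $O(\rho)$. To do better, we use the fact that every loop has the same perturbation. Before each measurement, the machine repeats one idle step until all rows that can influence the meter have forgotten their history. The digits then form an expansion, in an unknown base, of an unknown affine function of the edge weight. Three test measurements determine the base, and a fourth determines the offset. This recovers $A$ to any accuracy up to one positive factor, which does not affect shortest paths.

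That last factor cannot be recovered at a constant radius.

**Theorem 6.4.** *Consider graphs whose weights are multiples of $2^{-b}$, with $b\ge1$, and require Dijkstra's algorithm to output the exact distances.*

1. *There are one looped transformer and one constant $c>0$ such that, for every $b$, it simulates the algorithm with radius $c\,2^{-b}$ and tolerates drift. It uses $\mathrm{poly}(n,b)$ rows and loops.*
2. *If a network $\theta$ of any width and depth simulates the algorithm with radius $\rho$, even just on two-node graphs, then $\rho<2^{-b}\|\theta\|_\infty$.*

*Proof Overview:* The first part follows from Section 5.4. For the second, rescaling the graph heads has the same effect as rescaling the graph.

## 7 Training Limitations in Algorithm Simulation

In Theorem 6.3, the answer is written in binary on table cards, and every output entry is within $1/4$ of its target. A margin loss that vanishes at this accuracy is therefore identically zero on one ball, for all graph sizes and tolerances at once. Conditional branching does not force the correct region to shrink. Any proof that these algorithms are hard to learn in this architecture must rest on something else, such as a prescribed input or output format.

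Our results do not show that gradient descent finds the ball, and we have not optimized its radius. Our encodings also differ from the original ones. The positional information is a depth in a stack, the scale $\gamma$ depends on $n$ and $\varepsilon$, and predecessors are not stored as one integer per node.

## 8 Conclusion and Future Work

Graph size, diameter and comparison tolerance can all be paid for with rows, loops and bits of $X$, while the parameters need only constant accuracy. Absolute distances are the exception, and their optimal relative radius is $\Theta(2^{-b})$. It remains open whether Theorem 6.3 holds with softmax, with drift, or with $O(n)$ rows.

## Appendix A: Proofs of Theorems

### A.1 Preparations for the proofs

Constants in $O(\cdot)$ depend only on the card machine, and $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm. We write $x$ for the *ideal* value of a row and $\tilde x$ for its actual value. Ideal values are those of Section 5.2, except that within a loop the scratch columns hold bounded numbers and one card may have depth 0. We call that card *lifted*.

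Define the linear form

$$\nu(x)=x[\mathsf g]+x[\mathsf r_1]+x[\mathsf r_2]+x[\mathsf u]+x[\mathsf e]+\sum_s\big(x[\mathsf m_s]+x[\mathsf h_s]\big).$$

Every ideal row satisfies $\nu(x)\le\|x\|=O(\nu(x))$. Every non-ground row has $\nu(x)\ge1$. The matrix is *$\eta$-accurate* if $\|\tilde x-x\|\le\eta\,\nu(x)$ for all rows.

#### A.1.1 Attention heads

A *selector* of a set of rows is a linear form $\chi$ whose ideal value is $\nu$ on that set and at most 0 on all other rows. We use the following selectors.

| Set | Selector |
|---|---|
| empty | $0$ |
| $r_i$; both reference rows | $x[\mathsf r_i]$; $\ x[\mathsf r_1]+x[\mathsf r_2]$ |
| control; meter | $x[\mathsf u]$; $\ x[\mathsf e]$ |
| control, if its view lies in $\mathcal V$ | $\sum_{\omega\in\mathcal V}x[\mathsf v_\omega]$ |
| meter, if its flag $\mathsf f$ is 1 | $x[\mathsf f]$ |
| stack $s$ | $x[\mathsf m_s]+x[\mathsf h_s]$ |
| top of stack $s$, when that stack starts at depth 1 | $4x[\mathsf m_s]-2x[\mathsf h_s]$ |
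| lifted card | $\sum_s(x[\mathsf m_s]-x[\mathsf h_s])$ |

For receivers $R$ and senders $S$, the notation $[R\leftarrow S;\,V]$ denotes the head with value matrix $V$ and bilinear score

$$\mathrm{sc}(x,y)=2\chi_R(x)\nu(y)+2\nu(x)\chi_S(y)-3\nu(x)\nu(y).$$

This score equals $\nu(x)\nu(y)$ on $R\times S$, and it is at most $-\nu(x)\nu(y)$ elsewhere. We specify $V$ by its action on unit vectors, and unlisted unit vectors map to zero. Unused heads are $[\emptyset\leftarrow\emptyset;0]$.

**Lemma A.1.** *Fix a head with $|\mathrm{sc}(x,y)|\ge\frac12\nu(x)\nu(y)$ for all ideal rows. For small enough constants $\eta$ and $\rho_0$, if $\gamma,\rho\le\rho_0$ and the matrix is $\eta$-accurate, the perturbed head behaves as follows.*

1. *A row with a positive ideal score on some non-ground rows attends only to rows among those.*
2. *A row whose ideal scores are all negative attends only to $g_1$.*
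3. *A row whose ideal scores are positive exactly on the ground rows attends only to $g_2$.*

*Proof.* Each score changes by $O(\eta+\rho)\nu(x)\nu(y)$, so it is multiplied by a factor in $[0.9,1.1]$. Scores on ground rows have magnitude $O(\gamma)\nu(x)$, while all other scores have magnitude at least $0.45\,\nu(x)$. Finally, $\mathrm{sc}(x,g_2)=2\,\mathrm{sc}(x,g_1)$. The three claims follow. ∎

#### A.1.2 Table lookup

An unused MLP has pre-activation $-\nu(x)$ in every unit of its first hidden layer. On an $\eta$-accurate matrix these pre-activations stay negative, so the output is exactly zero under every small perturbation. Only one MLP is used.

**Lemma A.2.** *Suppose that the control holds a view $\omega$ in its columns $\mathsf q_q,\mathsf l_{s,a},\mathsf d'$. There is an MLP that, for small enough $\eta$ and $\rho$, acts on an $\eta$-accurate matrix by adding $\tilde x[\mathsf u]\,\mathsf v_\omega+O(\rho)$ to the control row $\tilde x$ and exactly zero to all other rows. Its ReLU pattern depends only on $\omega$.*

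*Proof.* Choose a linear form $\pi$ in these columns that takes distinct integer values $\pi_1<\pi_2<\cdots$ on the views $\omega_1,\omega_2,\dots$. For each $i$ and each $j\in\{1,2\}$, use a first-layer unit with pre-activation

$$t_{i,j}(x)=3\pi(x)+(j-3\pi_i)\,x[\mathsf u]+\big(x[\mathsf u]-\nu(x)\big).$$

Add unused columns so that $d$ is at least the number of these units, and give any remaining units pre-activation $-\nu(x)$.

On rows other than the control, every pre-activation is $-\nu(x)$. On the control with view $\omega_l$, we have $t_{i,j}\ge1$ for $i\le l$ and $t_{i,j}\le-1$ for $i>l$. These signs survive the perturbation. With $\mathsf v_{\omega_0}=0$, the unperturbed output on the actual control row telescopes:

$$\sum_i\big(\mathrm{ReLU}(t_{i,2})-\mathrm{ReLU}(t_{i,1})\big)(\mathsf v_{\omega_i}-\mathsf v_{\omega_{i-1}})=\tilde x[\mathsf u]\,\mathsf v_{\omega_l}.$$

Further hidden layers use the invertible matrix $I+\mathbf 1\mathbf 1^\top$, and the output matrix undoes them. Their ideal pre-activations on the control are at least 1, so they act linearly. The control has bounded norm, so perturbing the parameters changes the output by $O(\rho)$. ∎

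### A.2 Proof of Lemma 6.1

**Specifications of the architecture:** One loop consists of the following steps. Heads joined by "and" share a layer.

**(1) Anchor.** Let $P$ map $\mathsf r_2\mapsto\mathsf r_1$ and $\mathsf g\mapsto\mathsf g$. Use

$$[\{r_1,r_2\}\leftarrow r_1;\,-I-P]\quad\text{and}\quad[\{r_1,r_2\}\leftarrow r_2;\,P].$$

Add $4\nu(x)y[\mathsf g]$ to the score of the second head, so that all other rows attend to $g_2$ in it. The reference rows add $-r_1+(r_2-r_1)P$, and all other rows add $-g_1+(g_2-g_1)P$. Ideally, both vectors are zero.

**(2) Compare.** Use

$$[\text{meter}\leftarrow\{r_1,r_2\};\ \mathsf r_1\mapsto\mathsf d,\ \mathsf r_2\mapsto-\mathsf d],$$

and add $\frac14x[\mathsf z](y[\mathsf r_1]-y[\mathsf r_2])$ to the score. Lemma A.1 still applies, since $|z|\le3/2$. Define $\tau$ to be $1$, $-1$ or $0$ according as the meter actually attends to $r_1$, to $r_2$ or to both. The ideal meter gains $\tau\,\mathsf d$.

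**(3) Read.** For each stack $s$ in turn, use

$$[\text{control}\leftarrow\text{top of }s;\ \mathsf l_a\mapsto\mathsf l_{s,a},\ \mathsf w\mapsto\mathsf w'].$$

Then use $[\text{control}\leftarrow\text{meter};\ \mathsf d\mapsto\mathsf d']$, followed by the MLP of Lemma A.2.

**(4) Shift.** For each stack $s$ in turn, use $[\text{stack }s\leftarrow\text{top of }s;\,-I]$ and

$$[\text{stack }s\leftarrow\text{control};\ \mathsf v_\omega\mapsto\mathsf m_s+j\,\mathsf h_s+\mathsf l_a,\ \mathsf g\mapsto\mathsf g].$$

Here $a$ is the top label of $s$ in the view $\omega$. The depth $j$ is 0 if $\omega$ moves a card from $s$, 2 if it moves a card to $s$, and 1 otherwise. This adjusts all depths and performs the tare.

**(5) Move.** Use $[\text{lifted}\leftarrow\text{lifted};\,-I]$ and

$$[\text{lifted}\leftarrow\text{control};\ \mathsf v_\omega\mapsto\mathsf m_t+\mathsf h_t+\mathsf l_{a'},\ \mathsf g\mapsto\mathsf g],$$

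where $t$ and $a'$ are the destination and the new label chosen by $\omega$.

**(6) Query.** The graph head with $\tilde A^\top$ is

$$[\text{top of }1\leftarrow\text{control, if its view queries a row};\ \mathsf u\mapsto\mathsf w].$$

The graph head with $\tilde A$ is the same for column queries.

**(7) Load.** Use

$$[\text{meter}\leftarrow\text{control, if its view loads};\ \mathsf u\mapsto\mathsf f+\tfrac15\mathsf y,\ \mathsf w'\mapsto\mathsf y].$$

In the next layer, use $[\text{flagged meter}\leftarrow\text{meter};\ \mathsf z\mapsto-\mathsf z,\ \mathsf d\mapsto-\mathsf d]$.

**(8) Reset.** Let $E$ map $\mathsf z\mapsto\frac32\mathsf z$, $\mathsf d\mapsto-\mathsf z$ and $\mathsf y\mapsto\mathsf z$. Use

$$[\text{meter}\leftarrow\text{meter};\,E-I]\quad\text{and}\quad[\text{meter}\leftarrow r_1;\ \mathsf r_1\mapsto\mathsf e,\ \mathsf g\mapsto\mathsf g].$$

Let $E'$ map $\mathsf v_\omega$ to the column of the next state. In the last layer, use

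$$[\text{control}\leftarrow\text{control};\,E'-I]\quad\text{and}\quad[\text{control}\leftarrow r_1;\ \mathsf r_1\mapsto\mathsf u,\ \mathsf g\mapsto\mathsf g].$$

There are $2k+9$ layers. Outside step (1), the two standard value matrices of a layer have a sum that maps $\mathsf g$ to zero, and so does the value matrix of each graph head. Idle rows are therefore ideally unchanged, and the ideal matrix performs one step of the machine. Between loops, we define the ideal $z$ to be the meter's actual entry in column $\mathsf z$.

**Error analysis:** Fix $\eta\le1$ as in Lemmas A.1 and A.2. Assume inductively that all sublayers so far had $\eta$-accurate inputs, and that the meter has had inaccuracy $C\rho$. Then all attention targets and ReLU patterns so far are as described. We show that the next matrix is $O(\rho)$-accurate, with a constant that is independent of time.

Every sender has bounded norm. So a sender $\tilde y$ gives all receivers of a standard head one common vector $\tilde yV+O(\rho)$. For a non-ground row, contributions from ground rows and rounding are $O(K\gamma)$ per sublayer, including those through graph heads. We call these contributions *residue*. Over the whole run they total $O(KT\gamma)=O(\rho)$ per row.

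Each of the following bounds uses only earlier bounds in the list. All of them hold at the input.

*(a) Ground rows.* The two rows have the same targets, and they receive nothing from graph heads or MLPs. Their difference therefore changes only by rounding, which totals $O(T\gamma^2)=O(\rho\gamma)$. Step (1) sets $\tilde g_1$ to $(\tilde g_2-\tilde g_1)P+O(\rho\gamma)$. Each of the constantly many later layers multiplies the error by $O(1)$ and adds $O(\rho\gamma)$. Both errors are thus $O(\rho\gamma)$.

*(b) Reference rows.* Their difference also changes only by rounding. Step (1) sets $\tilde r_1$ to $(\tilde r_2-\tilde r_1)P+O(\rho)$, and later layers add only residue. Both errors are $O(\rho)$.

*(c) The control's columns $\mathsf u,\mathsf g,\mathsf v_\omega$.* Step (8) overwrites these from $\tilde r_1$, up to $O(\rho)$. The unperturbed value matrices of step (3) do not write to them, and the MLP adds $\tilde x[\mathsf u]\mathsf v_\omega+O(\rho)$. Their errors are $O(\rho)$.

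*(d) Cards.* The unperturbed value matrices of steps (4)–(6) read only those columns of the control. So the uppermost card of a stack has error $O(\rho)$ after its shift, and the moved card has error $O(\rho)$ after step (5). A query adds $O(\rho)$ to the error of a node card.

Call the difference between the errors of two adjacent cards a *link*. By the preceding bounds, a link is $O(\rho)$ when it is created. Shifts leave it unchanged, apart from residue. Neither card moves while the link exists, so by legality at most one query affects it. Every link is therefore $O(\rho)$ throughout its life.

Summing links from the uppermost card at the latest shift, a card at depth $j$ has error $O((j+1)\rho)=O(\rho)\nu(x)$. Cards on the table receive only residue, so their errors stay $O(\rho)$.

*(e) Remaining columns.* After step (8), the meter's errors outside column $\mathsf z$ are $O(\rho)$ by (b), and the control's errors are $O(\rho)$ by (b) and (c). The error in column $\mathsf z$ is zero by definition. Within the next loop, these two rows undergo constantly many updates from each other and from rows already bounded. Their errors stay $O(\rho)$.

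In particular, the update of $z$ errs by $O(\rho)$. The two competing scores in step (2) differ by $z/2+O(\rho)$. So the meter has inaccuracy $C\rho$ for a suitable constant $C$. Taking $\rho_0$ small closes the induction.

**Decoding:** The state is found by rounding the control row. A card belongs to the stack, or the table, whose index $s$ maximizes $\tilde x[\mathsf h_s]$. Since links are $O(\rho)$, sorting by this entry gives the order of each stack. Labels are found by rounding the label columns of table cards, of top cards, and of differences between adjacent cards. ∎

### A.3 Proof of Theorem 6.2

**Implementation overview:** Use Section 5.4 with $b=0$. The six digits and the running sum fit in the finite state. In $O(n)$ steps, the machine can therefore mark in their labels all out-neighbors, or all in-neighbors, of the top card of stack 1.

Undiscovered nodes lie in a stack $U$, with the start node first and the others in index order. Finished nodes go to a stack $F$. The initial state selects the algorithm.

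- **DFS.** Stack 1 holds the current path. If it holds no node, move the first node of $U$ onto it as a root. Otherwise, mark the neighbors of its top node, and move the first marked node of $U$ onto it. If there is no such node, move the top node to $F$.
- **BFS.** Stack 1 holds the queue, front first, beginning with the start node. Mark the neighbors of the front node and move that node to $F$. Then append the marked nodes of $U$, in order, at the back.
- **Kosaraju.** Run DFS. Then run it again with in-neighbors, and with the roles of $U$ and $F$ exchanged.

Each iteration takes $O(1)$ pours, and there are $O(n)$ iterations. Only $O(1)$ blank cards are needed.

The labels also record whether each node is a root, whether it has a child, and whether it is a first child. For DFS, the finishing order is a postorder. The children of a non-leaf are the most recent subtrees that have no parent yet, back to the nearest first child. For BFS, the first-child marks split the non-root nodes into sibling groups, and the $i$-th group belongs to the $i$-th node that has a child. So the final matrix determines the search forest, and hence also Kosaraju's components.

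Apply Lemma 6.1 with a constant $\rho$ such that $C\rho\le1/16$, and with $\gamma=\Theta(n^{-3})$. All entries are $O(n)$, so $O(\log n)$ bits suffice.

**Softmax:** Let the machine load the meter whenever it is not collecting digits. Then $z$ is always within $O(\rho)$ of one of the first seven exact iterates of $-4/5$, $1/5$ or $6/5$. None of these is zero, because each has a reduced denominator divisible by 5. By this and the proof of Lemma A.1, every winning score exceeds all others by $\Omega(\gamma^2)$.

Multiply the input by $\gamma^{-2}$. This multiplies scores by $\gamma^{-4}$, and all other operations are homogeneous. In the original units, softmax then differs from hardmax by $O(K^3e^{-\Omega(\gamma^{-2})})\le\gamma^2/2$ in each output entry. Lemma 6.1 allows this error. ∎

### A.4 Proof of Theorem 6.3

Here every loop uses the same $\theta$, within a small constant $\rho$ of $\theta^*$. Let $B=\lceil C_1\log(2n/\varepsilon)\rceil$ for a large constant $C_1$, and put

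$$\delta=1.4^{-B}\le\rho,\qquad\gamma=\delta/(KT).$$

The program below is legal, and has $K,T\le\mathrm{poly}(n,B)$, whatever digits it sees. So Lemma 6.1 applies, and the total residue in any row is $O(\delta)$.

**Implementation overview:** One stack, the *schedule*, is supplied by the encoder and never receives a card. It consists of blocks of blank cards. Each block has $B$ cards labelled *wait*, then one labelled *query*, then one labelled *last*. The last card has a prescribed note $w$, and the others have note zero.

An *experiment* consumes one block and proceeds as follows.

1. Put node $u$ on top of stack 1 and node $v\ne u$ on top of stack 2, and let $a=A_{uv}$. Alternatively, use two blank cards and let $a=0$. Cover every other stack except the schedule with a blank card. Give all these top cards one fixed label.
2. Enter one fixed state and deal the block onto the table. Load the meter in every step, and query a row when the label is *query*.
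3. Advance the meter for $B$ steps, recording the digits $\tau_0,\dots,\tau_{B-1}$ on blank cards.
4. Pour the stacks that contain node cards, and pour them back.

The *outcome* is the polynomial $S(x)=\sum_{i<B}\tau_ix^{i+1}$. The machine runs one experiment with $(a,w)=(A_{uv},0)$ for each pair $u\ne v$, with outcome $S_{uv}$. It also runs four experiments with $a=0$ and

$$w_0=0,\qquad w_1=\tfrac15,\qquad w_2=-\tfrac35,\qquad w_3=\tfrac{11}{15},$$

with outcomes $S_0,\dots,S_3$.

#### A.4.1 The loaded meter is affine in the measured values

**Lemma A.3.** *There are vectors $p_0,p_1,p_2$ that depend only on $\theta$, with $p_1=\mathsf z+O(\rho)$, such that in every experiment the actual meter row after the last load is*

$$\mu_0=p_0+a\,p_1+w\,p_2+O(\delta).$$

*Proof.* Between loops, let $Y$ list the actual values of $r_1$, the control, the meter and the $k$ top cards. This is a bounded vector of constant dimension.

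After the first load of the experiment, $z=1/5+O(\rho)$, and the digit is $+1$ until the whole block has been dealt. Consider the steps after the first in which both the top card of the schedule and the card beneath it are labelled *wait*. They all have the same view, in all experiments. So they have the same attention targets and ReLU patterns.

Apart from residue, only two rows outside $Y$ affect the next value of $Y$. One is $\tilde r_2$, which equals $\tilde r_1+\mathsf r_2-\mathsf r_1+O(\delta)$. The other is the second card of the schedule. It differs from the top card by its ideal difference plus $O(\delta)$, because both cards are blank and neither has ever been moved. Hence each such step acts as

$$Y\mapsto YL+c+O(\delta),$$

where $L$ and $c$ are fixed polynomial functions of $\theta$.

At $\theta=\theta^*$, three applications of $Y\mapsto YL+c$ erase all dependence on $Y$:

- After one application, $r_1$ is constant. So is the control outside its state columns, and so is the meter outside column $\mathsf z$.
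- In the second, the control's columns $\mathsf u,\mathsf g,\mathsf v_\omega$ are constant throughout. So the new top cards and the new state columns are constant.
- In the third, the meter is loaded from constant rows.

Thus $L^3=0$ at $\theta^*$, and $\|L^3\|=O(\rho)\le1/8$ at $\theta$. After these $B-2$ steps,

$$Y=c(I-L)^{-1}+O(2^{-B}+\delta),$$

regardless of the earlier history.

Three steps remain: the final *wait*, the *query* and the *last*. Their targets and ReLU patterns do not depend on $a$ or $w$. The query adds to the top of stack 2 the value $a$ times a vector computed from the control, and that vector is determined by $\theta$ up to $O(\delta)$. It affects no other row of $Y$, since $A_{uu}=0$. The note $w$ enters additively when the last card is exposed. The final step is affine in $Y$.

This gives the stated form. The $p_i$ are rational functions of $\theta$ that are regular at $\theta^*$, where $p_1=\mathsf z$. ∎

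#### A.4.2 The digits form an expansion in one base

**Lemma A.4.** *There are numbers $\lambda=\frac32+O(\rho)$, $G=1+O(\rho)$, $G'$ and $\alpha$, depending only on $\theta$, such that every experiment satisfies*

$$S(1/\lambda)=\alpha+Ga+G'w+O(\delta). \tag{2}$$

*Proof.* In every loop, $\tilde r_1$ undergoes the same affine map up to $O(\delta)$, and the linear part of that map is $O(\rho)$. After the first $B$ loops, both reference rows are therefore within $O(\delta)$ of values that depend only on $\theta$.

While the meter advances, it attends only to itself, to the reference rows and to the ground rows. In particular, it receives nothing from the rows that record its digits. The vector that it receives in step (2) is affine in $\tau_i$, because a tie gives the average of the two values. Its successive values therefore satisfy

$$\mu_{i+1}=\mu_i\tilde E+c_0-\tau_ic_1+O(\delta),$$

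where $\tilde E=E+O(\rho)$, $c_1=\mathsf z+O(\rho)$ and $c_0$ depend only on $\theta$.

The matrix $E$ has rank one and the simple eigenvalue $3/2$. Its right eigenvector $(\mathsf z-\frac23\mathsf d+\frac23\mathsf y)^\top$ has $\mathsf z$-entry 1. So $\tilde E$ has a real eigenvalue $\lambda=\frac32+O(\rho)\ge1.4$, with a right eigenvector $\ell$ within $O(\rho)$ of that one. Normalize it so that $c_1\ell=1$.

The numbers $\zeta_i=\mu_i\ell+c_0\ell/(\lambda-1)$ are bounded, and they satisfy

$$\zeta_{i+1}=\lambda\zeta_i-\tau_i+O(\delta).$$

Unrolling gives $\zeta_0=S(1/\lambda)+O(\lambda^{-B}+\delta)$. Lemma A.3 now yields (2), with $G=p_1\ell=1+O(\rho)$. ∎

#### A.4.3 Recover the base

The test notes satisfy $w_3-w_1=\frac23(w_1-w_2)$. By (2), the polynomial

$$f=S_3-S_1-\tfrac23(S_1-S_2),$$

which the machine knows, has $f(1/\lambda)=O(\delta)$. We show that this locates $1/\lambda$.

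An exact meter would start the three tests at $2/5$, $-2/5$ and $14/15$. Under $z\mapsto\frac32z-\operatorname{sign}z$ we have

$$\tfrac{14}{15}\mapsto\tfrac25\mapsto-\tfrac25\mapsto\tfrac25.$$

The exact infinite digit series are therefore $S_1^*=x/(1+x)$, $S_2^*=-S_1^*$ and $S_3^*=x+xS_1^*$. The corresponding combination is

$$f^*(x)=\frac{2x\,(x-2/3)}{1+x}.$$

Its derivative exceeds $3/4$ on the interval $J=[0.65,0.68]$.

The coefficients of $f$ and $f^*$ have magnitude at most 4. Fix a constant $m$ with $8\sum_{i\ge m}(i+1)\,0.68^i\le1/4$, and take $C_1$ large enough that $B\ge m$. The exact orbits stay at distance at least $2/5$ from zero. So for a small enough constant $\rho$, the first $m$ digits of each test are the exact ones, and $1/\lambda\in J$. It follows that $f'\ge1/2$ on $J$.

By $O(B)$ rounds of bisection on its tapes, the machine finds $\hat x\in J$ within $\delta$ of the minimizer of $|f|$ on $J$. Since $f'\ge1/2$ and $f(1/\lambda)=O(\delta)$, we get $\hat x=1/\lambda+O(\delta)$.

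#### A.4.4 Run the algorithm

Every outcome has derivative $O(1)$ on $J$. So by (2), the machine can compute

$$\hat A_{uv}=S_{uv}(\hat x)-S_0(\hat x)=G\,A_{uv}+O(\delta),$$

where $G\in[1/2,2]$ is the same for all pairs. Choose $C_1$ so that the error is at most $\varepsilon/(20n)$.

The machine treats an entry as an edge when $\hat A_{uv}>\varepsilon/4$, which identifies the edges correctly. It then runs Dijkstra's algorithm on its tapes, treating two path lengths as equal when they differ by less than $\varepsilon/4$.

Every comparison of finite values is between the lengths of two simple paths from the start node. Their true difference, multiplied by $G$, is either zero or at least $\varepsilon/2$ in magnitude. It is computed to within $\varepsilon/10$. So every comparison, including every tie, has the same result as in the exact algorithm, and the visiting order and predecessors are exact.

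If the graph has an edge, dividing a computed distance by $\max_{uv}\hat A_{uv}$ gives the normalized distance with error $O(n\delta/\varepsilon)$. This is at most $\varepsilon/2$ for large $C_1$. The machine deals the answers onto the table in binary. All entries of $X$ are $O(K)$ and $\log(1/\gamma)=O(B)$, so $O(B)$ bits suffice. ∎

### A.5 Proof of Theorem 6.4

For the first part, the machine reads each row of $A$ onto a tape by Section 5.4, with $b$ given in unary in the input. It then runs Dijkstra's algorithm on its tapes. This is one machine for all $n$ and $b$. It is correct whenever the inaccuracy is at most $2^{-b}/16$. Apply Lemma 6.1 with $\rho=\min\{\rho_0,1/(16C)\}\,2^{-b}$.

For the second part, obtain $\theta'$ from $\theta$ by multiplying the value matrix of every graph head by $1-2^{-b}$. Then

$$\|\theta'-\theta\|_\infty\le2^{-b}\|\theta\|_\infty.$$

Let $A$ consist of one edge of weight 1 that leaves the start node. The network $\theta'$ on $A$ and the network $\theta$ on $(1-2^{-b})A$ receive the same input and produce the same sequence of matrices. The correct distances are $1$ and $1-2^{-b}$, so one of the two outputs is wrong. Hence $\theta'$ lies outside any ball of correct networks centered at $\theta$. ∎
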